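# Sharp delay thresholds for distribution-free changepoint localization after sequential detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a sequential detector stops at least $s\log T$ observations after a change at an unknown time $T$. Saha and Ramdas (2026) constructed distribution-free confidence sets for $T$ whose conditional expected size stays bounded when $s$ is very large, and gave a polynomial bound for smaller $s$. We find the best possible threshold and exponent in such a theorem. We construct a confidence interval that has the same finite-sample coverage and uses no knowledge of the two distributions. Its length is bounded in probability once $s$ exceeds the reciprocal Kullback–Leibler divergence, and bounded in expectation once $s$ exceeds the reciprocal Chernoff information. In between, its expected length is at most $T^{\gamma(s)+o(1)}$ for an explicit exponent $\gamma$. For every pair of mutually absolutely continuous distributions, we exhibit detectors after which no valid set improves either threshold or the exponent. We also find the sharp limit on how late the detector may stop, and show that brief adaptive sampling after the alarm removes the condition on $s$.

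**Keywords:** Post-detection inference, Chernoff information, e-values, phase transition.

## 1 Introduction

Observations $X_1,X_2,\dots$ in a space $\mathcal X$ arrive one at a time, and their distribution changes at an unknown index $T$:
$$X_1,\dots,X_{T-1}\sim F_0,\qquad X_T,X_{T+1},\dots\sim F_1 .$$
Nothing is known about the two laws except that $F_0\ne F_1$. A detector chosen by the user raises an alarm at a stopping time $\tau$. We want a set $\mathcal C$, computed from $X_1,\dots,X_\tau$, such that
$$\mathbb P_{F_0,T,F_1}(T\in\mathcal C\mid\tau\ge T)\ge1-\alpha\quad\text{for all }F_0,T,F_1. \tag{1}$$

Saha and Ramdas (2026) showed that (1) is achievable. Their main size theorem concerns any sequence of detectors for which the event
$$\mathcal E_T=\{T+s\log T\le\tau\le T+e^{T/s'}\} \tag{2}$$
has probability bounded away from zero, and bounds the expected size given $\mathcal E_T$. We ask how large $s$ and $s'$ must be for this size to stay bounded, and how fast it must grow otherwise.

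To state the answer, let $f_0,f_1$ be the densities of $F_0,F_1$ with respect to $F_0+F_1$. Write $\mathsf{KL}=\mathrm{KL}(F_1\|F_0)$ and
$$\psi(a)=-\log\int f_1^af_0^{1-a}\,d(F_0+F_1),\qquad \mathsf{Ch}=\sup_{0<a<1}\psi(a),\qquad \gamma(s)=\inf_{0<a<1}\frac{1-s\psi(a)}{a}. \tag{3}$$
Here $\mathsf{Ch}$ is the Chernoff information. For mutually absolutely continuous laws and $s'>1/\mathsf{Ch}$, the best guarantee on $\mathbb E(|\mathcal C|\mid\mathcal E_T)$ that can hold across detectors is
$$\begin{cases}\Theta(T),& s<1/\mathsf{KL},\\ T^{\gamma(s)+o(1)},&1/\mathsf{KL}\le s<1/\mathsf{Ch},\\ O(1),& s>1/\mathsf{Ch}.\end{cases}$$
One interval attains all three rates without knowing $s$, $F_0$ or $F_1$.

### 1.1 Prior work on post-detection localization

Ding (2003) and Wu (2007) give asymptotic inference after CUSUM for known laws in an exponential family. Saha and Ramdas (2025) allow any detector but require prespecified disjoint model classes. For known laws they obtain bounded expected size with no lower bound on the delay. The delay thresholds found here are therefore a cost of distribution-free validity.

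The closest result is Theorem 10 of Saha and Ramdas (2026). It requires a score $S$ without ties such that
$$\delta:=|\mathbb P(S(Z)>S(Y))-1/2|>0$$
for independent $Y\sim F_0$ and $Z\sim F_1$. Let $C_0=5+4(1+\log2)^2$, and let $C'$ be the regret constant of their betting algorithm. Their theorem assumes $s>8C'/\delta^2$ and, among other conditions, $s'>32C_0/\delta^4$. It gives bounded expected size if $2(\delta^2s/8-C')^2>C_0s$, which forces $s>526/\delta^4$. Otherwise it gives a logarithmic or polynomial bound. It controls the cardinality of a set that need not be an interval, and it comes with no converse.

### 1.2 Conformal methods and error exponents

Offline distribution-free localization is studied by Dandapanthula and Ramdas (2025), Bhattacharyya and Ramdas (2025), and Hore and Ramdas (2026a,b). The last of these obtains intervals whose length is bounded in probability when the change occurs at a fixed fraction of a nonrandom sample size. In our problem the sample size is random and the post-change segment may have logarithmic length. Bhattacharyya and Ramdas (2026) attain the optimal delay $\log T/\mathsf{KL}$ for distribution-free *detection*. Like them, we sum evidence over starting points with nearly harmonic weights.

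Several of our tools are known. Our basic statistic is a computable lower bound on a permutation e-value (Koning, 2023), and a block version of the conformal e-value (Vovk et al., 2025). Its analysis uses the variational formula for Rényi divergence (Birrell et al., 2021). The function $\gamma$ reparametrizes the trade-off between testing errors due to Chernoff (1952) and Hoeffding (1965). The converses use blockwise changes of measure in the spirit of Lai (1998). They also use the principle that validity near an unidentified model forces large confidence sets (Gleser and Hwang, 1987).

### 1.3 Contributions

- **Sharp length guarantees.** Our interval has bounded expected length whenever $s,s'>1/\mathsf{Ch}$ (Theorem 7). Since $1/\mathsf{Ch}\le1/\delta^2$, this improves the order of the earlier requirement. No informative score is needed, and the probability of no false alarm may be estimated by simulation.
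- **Matching converses.** The thresholds for $s$ and $s'$, and the growth exponents below them, cannot be improved by any valid set, even one designed with knowledge of $F_0$, $F_1$ and the detector (Theorems 8 and 9). A linear lower bound holds after the classical CUSUM and Shiryaev–Roberts rules (Proposition 2).
- **Sampling after the alarm.** A simple continuation rule removes the lower bound on the delay at no first-order cost for efficient detectors (Theorem 10).

Section 2 gives the construction and Section 3 its length guarantees. Section 4 contains the converses, Section 5 treats continued sampling, and Section 6 concludes. All proofs are in the Appendix.

## 2 Method

### 2.1 Problem setup

Write $\mathbb P_T=\mathbb P_{F_0,T,F_1}$, and write $\mathbb P_\infty=\mathbb P_{F_0,\infty}$ for the law with no change. The detector may use an independent random seed. Put $r_t=\mathbb P_\infty(\tau\ge t)$. The event $\{\tau\ge T\}$ involves only pre-change data and the seed, so $\mathbb P_T(\tau\ge T)=r_T$. Unless stated otherwise, $T\ge2$ and $r_T>0$.

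For coverage we keep the two assumptions of Saha and Ramdas (2026). The segments may depend on each other.

**Assumption 1.** $(X_n)_{n\ge T}$ is exchangeable.

**Assumption 2.** $(X_n)_{n<T}$ is exchangeable.

Fix a dictionary $h_1,h_2,\dots$ of functions from $\mathcal X$ to $(0,1]$, specified in Section 2.6. We use the decreasing weights
$$w_n=\frac1{2n\log^2(en)},\qquad \sum_{n\ge1}w_n\le1 .$$
For finite index sets $I\subseteq J$, define
$$\bar h(J)=\frac1{|J|}\sum_{l\in J}h(X_l),\qquad e_h(I,J)=\prod_{l\in I}\frac{h(X_l)}{\bar h(J)}. \tag{4}$$
If the observations in $J$ are exchangeable, then $\mathbb E\,e_h(I,J)\le1$ (Lemma 1). Below, $[i,j]$ is an interval of integers, $\hat r_t$ is one of the estimates in Section 2.5, and $1/0=\infty$.

### 2.2 Lower confidence bound

A candidate $t$ is too early if some later window differs from the observations between $t$ and that window. We collect this evidence up to time $n\le\infty$ in
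$$M_t(n)=\sum_{d\le n}\ \sum_{t<i\le j\le n}w_d\,w_{i-t}\,w_{j-i+1}\;e_{h_d}([i,j],[t,j]). \tag{5}$$
For $n\ge\tau$, let
$$L(n)=\min\Big(\{\tau\}\cup\Big\{2\le t\le\tau: M_t(n)\le\frac1{\alpha\hat r_t}\Big\}\Big),\qquad L=L(\tau).$$
Both $M_t(n)$ and $L(n)$ are nondecreasing in $n$. Only Section 5 uses observations after $\tau$.

**Theorem 1.** Under Assumption 1, for every detector and every $\alpha\in(0,1)$,
$$\mathbb P_T\big(L(n)\le T\text{ for all }n\ge\tau\mid\tau\ge T\big)\ge1-\alpha .$$

### 2.3 Upper confidence bound

Looking backward from $t$, define
$$M_t'=\sum_{d\le t}\ \sum_{1\le i\le j\le t-2}w_d\,\frac{w_{t-1-j}+w_j}{2}\,w_{j-i+1}\;e_{h_d}([i,j],[i,t-1]), \tag{6}$$
$$U=\sup\Big(\{1\}\cup\Big\{2\le t\le\tau:M'_t\le\frac1{\beta\hat r_t}\Big\}\Big).$$
A window is weighted both by its distance from $t$ and by its distance from the start of the stream. The second weight matters for exponentially late candidates, where it keeps the cost of locating the window polynomial in $T$.

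**Theorem 2.** Under Assumption 2, for every detector and every $\beta\in(0,1)$, we have $\mathbb P_T(U\ge T\mid\tau\ge T)\ge1-\beta$.

### 2.4 Two-sided confidence interval

We report $\mathcal I=[L,U]$. A union bound gives its coverage.

**Corollary 1.** Under Assumptions 1 and 2, $\mathbb P_T(T\in\mathcal I\mid\tau\ge T)\ge1-\alpha-\beta$.

### 2.5 Choice of $\hat r_t$

Our guarantees hold for each of the following choices.

- **(R1)** The exact value $\hat r_t=r_t$. This is the case covered by the size theorems of Saha and Ramdas (2026).
- **(R2)** The constant $\hat r_t=1-\zeta$, when $\mathbb P_\infty(\tau<\infty)\le\zeta$ for a fixed $\zeta<1$.
- **(R3)** The inverse-sampling estimate suggested by Saha and Ramdas (2025). Simulate i.i.d. no-change copies $\tau^{(1)},\tau^{(2)},\dots$ of $\tau$, independently of everything else. Let $N_t$ be the index of the second copy that is at least $t$, and set $\hat r_t=1/(N_t-1)$.

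Choice (R3) is available whenever the no-change law of $\tau$ does not depend on $F_0$, as for conformal detectors.

### 2.6 Choice of dictionary

Assume that the $\sigma$-field of $\mathcal X$ is generated by a countable algebra $\mathcal A_0$, as it is for every separable metric space. Let $h_1,h_2,\dots$ enumerate the $\mathcal A_0$-simple functions with rational values in $(0,1]$. On $\mathbb R$ one can take rational step functions with rational breakpoints.

On a completely arbitrary space, the method can be applied to real scores $S(X_i)$. Our upper bounds then hold with (3) computed from the laws of the scores.

## 3 Theoretical guarantees on the length

The length bounds use two further assumptions, both also made by Saha and Ramdas (2026).

**Assumption 3.** The observations are independent.

**Assumption 4.** $\mathbb P_T(\tau\ge t)\le r_t$ for all $t,T\in\mathbb N$.

Assumption 4 is needed only for $U$, and may be dropped under (R2). In asymptotic statements $T\to\infty$ and the detector may depend on $T$, while $F_0,F_1,\alpha,\beta$ and the dictionary are fixed. We allow $\mathsf{KL}$ and $\mathsf{Ch}$ to be infinite.

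The Rényi divergence $\psi(a)/(1-a)$ increases to $\mathsf{KL}$ as $a\uparrow1$ (van Erven and Harremoës, 2014). Hence (3) gives
$$\gamma(s)\le1,\qquad \gamma(s)<1\iff s\,\mathsf{KL}>1,\qquad\gamma(s)<0\iff s\,\mathsf{Ch}>1 . \tag{7}$$
Also, $\gamma(s)\ge1-s\,\mathsf{Ch}>0$ when $s\,\mathsf{Ch}<1$.

### 3.1 Pre-change length

**Theorem 3.** Suppose Assumption 3 holds. Fix $s>0$ and suppose $\liminf_T\mathbb P_T(\tau\ge T+s\log T)>0$. Then
$$\mathbb E_T\big((T-L)_+\mid\tau\ge T+s\log T\big)\le\begin{cases}O(1),&s\,\mathsf{Ch}>1,\\T^{\gamma(s)+o(1)},&s\,\mathsf{Ch}\le1.\end{cases}$$
Moreover, for each $g\in(\gamma(s),1)$ there is $c<\infty$ such that, for all large $T$ and all $k\ge1$,
$$\mathbb P_T(T-L\ge k\mid\tau\ge T+s\log T)\le c\,k^{g-1}.$$

We derive this from a finite-sample inequality. For $h=h_d$ and $\theta,\eta>0$, put
$$G=-\log\mathbb E_{F_1}h^{-\theta}-\theta\log(\mathbb E_{F_0}h+2\eta). \tag{8}$$
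Let $G'$ be the same quantity with $F_0$ and $F_1$ interchanged.

**Theorem 4.** Suppose Assumption 3 holds. Let $d\le T$ and $\theta,\eta>0$, and let $k,u$ be positive integers with $u\le\eta k$. For every random time $\nu\ge\tau$,
$$\mathbb P_T\big(k\le T-L(\nu)<2k,\ \tau\ge T,\ \nu\ge T+u-1\big)\le e^{-2\eta^2k}+\frac{\mathbb E[\hat r_T^{-\theta}]\;e^{-uG}}{(\alpha w_dw_{2k}w_u)^{\theta}} .$$

To exclude a candidate at distance $k$, the first $u$ post-change observations must supply evidence of order $k$. Apart from logarithms, they fail to do so with probability at most $k^\theta e^{-uG}$. Taking $u\approx s\log k$ and optimizing over $h$ and $\theta$ gives $k^{\gamma(s)-1}$. A single failure event serves all candidates at distances in $[k,2k)$, which is why the bound controls the endpoint $L$ itself.

### 3.2 Post-change length

**Theorem 5.** Suppose Assumptions 3 and 4 hold. Fix $s'>0$ and suppose $\liminf_T\mathbb P_T(T\le\tau\le T+e^{T/s'})>0$. Then
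$$\mathbb E_T\big((U-T)_+\mid T\le\tau\le T+e^{T/s'}\big)\le\begin{cases}O(1),&s'\,\mathsf{Ch}>1,\\ e^{T(1/s'-\mathsf{Ch})+o(T)},&s'\,\mathsf{Ch}\le1.\end{cases}$$

In the finite-sample version, let $\kappa=2$ under (R1) or (R3), and $\kappa=1/(1-\zeta)$ under (R2).

**Theorem 6.** Suppose Assumptions 3 and 4 hold. Let $d\le T$ and $\theta,\eta>0$, and let $k,u$ be positive integers with $u\le\min(\eta k,T-1)$. Then
$$\mathbb P_T(k\le U-T<2k,\ \tau<\infty)\le e^{-2\eta^2k}+\frac{2(1+\kappa)\,e^{-uG'/(1+\theta)}}{\beta\,w_d\,w_{\min(2k,T)}\,w_u}.$$

### 3.3 Length of the two-sided interval

We can now state the main result.

**Theorem 7.** Suppose Assumptions 3 and 4 hold, with arbitrary $F_0\ne F_1$. Fix $s>0$ and $s'>1/\mathsf{Ch}$, and suppose the event (2) satisfies $\liminf_T\mathbb P_T(\mathcal E_T)>0$. Then
$$\mathbb E_T(|\mathcal I|\mid\mathcal E_T)\le\begin{cases}O(1),&s>1/\mathsf{Ch},\\T^{\gamma(s)+o(1)},&s\le1/\mathsf{Ch}.\end{cases}$$
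If $s>1/\mathsf{KL}$, then $|\mathcal I|$ is bounded in probability conditionally on $\mathcal E_T$.

The next inequality permits a direct comparison with the earlier theorem.

**Proposition 1.** For a score with separation $\delta$ as in Section 1.1, $\mathsf{Ch}\ge\delta^2$. This remains true when $\mathsf{Ch}$ is computed from the laws of the scores.

**Remark 1.** Thus $s,s'>1/\delta^2$ always suffices for bounded expected length. If $C'\ge1/8$, this covers the whole range of Theorem 10 of Saha and Ramdas (2026), including its logarithmic and polynomial regimes. The constant derived for their algorithm is at least $27$.

**Remark 2.** For a Gaussian mean shift, $\psi(a)=a(1-a)\mathsf{KL}$. Hence $\mathsf{Ch}=\mathsf{KL}/4$ and
$$\gamma(s)=1-\big(\sqrt{s\,\mathsf{KL}}-1\big)_+^2 .$$
Their main simulation uses a change from $N(-1,1)$ to $N(1,1)$, where $\delta\approx0.421$. There, their theorem needs $s>16{,}000$ for bounded expected size. Theorem 7 needs $s>2$, and gives boundedness in probability for $s>1/2$.

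## 4 Matching lower bounds

Throughout this section, Assumption 3 holds and $F_0\ne F_1$ are mutually absolutely continuous. Fix $\alpha\in(0,1)$ and a detector. Let $\mathcal D\subseteq[1,\tau]$ be computed from the stopped data, the detector's seed and independent randomness. Call $\mathcal D$ *valid* if
$$\mathbb P_{G_0,t,G_1}(t\notin\mathcal D,\ t\le\tau<\infty)\le\alpha r_t \tag{9}$$
for all $t\ge2$ and all $G_0\ne G_1$ such that $\tau$ has the same law under $\mathbb P_{G_0,\infty}$ as under $\mathbb P_{F_0,\infty}$.

Every set satisfying (1) is valid. The definition also admits sets that are given the exact values $r_t$, and it lets the construction be tailored to $F_0$, $F_1$ and the detector.

### 4.1 Short delays

**Theorem 8.** Let $0<s<1/\mathsf{Ch}$ and $0<g<\gamma(s)$. If $s<1/\mathsf{KL}$, the value $g=1$ is also allowed. There are $c>0$ and, for each large $N$, a detector with $\tau\le2N$ satisfying Assumption 4, with the following property. For every valid $\mathcal D$ there is $T\in(N,2N]$ such that
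$$\mathbb P_T(\tau\ge T+s\log T)\ge c,\qquad\mathbb P_T\big(|\mathcal D|\ge cT\mid\tau\ge T+s\log T\big)\ge c\,T^{g-1}.$$
In particular, the conditional expected size is at least $c^2T^g$.

Since $\tau\le2T$, the conditioning event equals $\mathcal E_T$ for any fixed $s'$ and large $N$. So both thresholds for $s$ in Theorem 7 are sharp, as is the exponent $\gamma(s)$. In the middle regime the interval is usually short, and its mean is driven by rare runs in which the true change resembles a false alarm. The exponent is the one that the Erdős–Rényi (1970) law assigns to the largest likelihood ratio among windows of length $s\log T$ in pure noise.

**Remark 3.** The oracle-calibrator results of Saha and Ramdas (2026, Theorems 3 and 7) give size $o(T)$ for every $s>0$. They do not conflict with Theorem 8, because that calibrator is a function of the true changepoint.

Linear size also occurs after standard detectors. Write $\Lambda_{t,n}=\prod_{l=t}^n(f_1/f_0)(X_l)$.

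**Proposition 2.** Let $\lambda>1$. Let $\tau$ be the CUSUM time $\inf\{n:\max_{t\le n}\Lambda_{t,n}\ge\lambda\}$ or the Shiryaev–Roberts time $\inf\{n:\sum_{t\le n}\Lambda_{t,n}\ge\lambda\}$. Every valid $\mathcal D$ satisfies
$$\sum_{T\ge1}\frac{r_T}{\mathbb E_\infty\tau}\ \mathbb E_T(|\mathcal D|\mid\tau\ge T)\ \ge\ (1-\alpha)(\lambda-1).$$
The weights sum to one, and terms with $r_T=0$ are omitted.

### 4.2 Long delays

**Theorem 9.** Let $s>0$ and $0<s'<1/\mathsf{Ch}$. For each large $T$ there is a detector satisfying Assumption 4, with $\mathbb P_T(\mathcal E_T)=1$, such that every valid $\mathcal D$ has
$$\mathbb E_T|\mathcal D|\ge\exp\{T(1/s'-\mathsf{Ch})-O(\sqrt T)\}.$$

This matches the threshold and the exponent of Theorem 5.

## 5 Sampling after the alarm

The preceding bounds apply to sets that must be reported at time $\tau$. Theorem 1 also permits a later report. We propose the time
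$$\sigma=\min\{n\ge\tau:\ \tau-L(n)\le(n-\tau)^2\},$$
with $\sigma=\infty$ if $\tau=\infty$, and the interval $[L(\sigma),U]$. This interval has the coverage of Corollary 1. Even after a false alarm, $\sigma\le\tau+\lceil\sqrt\tau\rceil$.

**Theorem 10.** Suppose Assumption 3 holds and $\liminf_Tr_T>0$. With $\Delta=\tau-T$,
$$\mathbb E_T\big((T-L(\sigma))_+\mid\tau\ge T\big)=O(1),$$
$$\mathbb E_T\Big[\Big(\sigma-T-\max\Big\{\Delta+\sqrt\Delta,\ \frac{\log T}{\mathsf{KL}}\Big\}\Big)_+;\ T\le\tau<\infty\Big]=o(\log T).$$

Together with Theorem 5, this gives bounded expected length with no lower bound on the delay. Suppose, for example, that $\Delta/\log T\to1/\mathsf{KL}$ in $L^1$ given $\tau\ge T$, the first-order behaviour of an efficient detector. Then the conditional expected number of extra observations is $o(\log T)$.

## 6 Conclusion and future work

Uniformly over detectors, the Kullback–Leibler divergence determines when distribution-free localization is possible with bounded length in probability. The Chernoff information determines when it is possible in expectation.

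Some questions remain open. At $s=1/\mathsf{Ch}$ we prove only the bound $T^{o(1)}$. Theorems 8 and 9 concern least favourable detectors and mutually absolutely continuous laws, so a particular detector or a pair with a singular component may allow better rates. Our constants depend on the ordering of the dictionary. Finally, direct evaluation of (5) and (6) for all candidates takes $O(\tau^4)$ operations, and a faster version would be useful.

## Appendix A: Omitted proofs

Lemmas 1–5 are stated and proved in Section A.5.

### A.1 Proofs for Section 2

**Proof of Theorems 1 and 2.** Every e-value in $M_T(\infty)$ involves only post-change observations, and the weights sum to at most one. So $\mathbb E_TM_T(\infty)\le1$ by Lemma 1. If $\tau\ge T$ and $L(n)>T$ for some $n$, then $M_T(\infty)>1/(\alpha\hat r_T)$. By Markov's inequality given $\hat r_T$, and Lemma 4, this has probability at most $\alpha\,\mathbb E\hat r_T\le\alpha r_T$. Dividing by $r_T=\mathbb P_T(\tau\ge T)$ proves Theorem 1.

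Likewise, $M'_T$ involves only pre-change observations and has mean at most one. If $\tau\ge T$ and $U<T$, then $M'_T>1/(\beta\hat r_T)$. The same calculation proves Theorem 2. ∎

### A.2 Proofs for Section 3

We repeatedly use the following bound for an integer-valued $Y$ and an event $E$:
$$\mathbb E[Y_+;E]\le\sum_{k\in\{1,2,4,\dots\}}2k\,\mathbb P(k\le Y<2k,\ E). \tag{10}$$

**Proof of Theorem 3.** The hypothesis implies $\liminf_T r_T>0$. Using only this fact, we first show the following. For each real $g>\gamma(s)$ there is $c<\infty$ such that
$$\mathbb P_T\big(k\le T-L(\nu)<2k,\ \tau\ge T,\ \nu\ge T+s\log T\big)\le c\,k^{g-1} \tag{11}$$
for all large $T$, all $k\ge1$ and all random times $\nu\ge\tau$.

Choose $a\in(0,1)$ with $(1-s\psi(a))/a<g$, and set $\theta=(1-a)/a$. Then $\theta-s\psi(a)/a<g-1$. By Lemma 2 there are $d$ and $\eta$ with $\theta-sG<g-1$.

The event in (11) is empty for $k>T$. For $k\le T$ take $u=\lceil s\log k\rceil$, so that $u-1\le s\log T$. We have $1\le u\le\eta k$ for all $k\ge k_0$, where $k_0$ does not depend on $T$. By Lemma 4, $\mathbb E\hat r_T^{-\theta}$ is bounded. For $k\ge k_0$, Theorem 4 therefore bounds the left side of (11) by
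$$e^{-2\eta^2k}+O\big((w_{2k}w_u)^{-\theta}k^{-sG}\big).$$
The factor $(w_{2k}w_u)^{-\theta}$ is at most $k^\theta$ times a polylogarithmic factor, so this is $O(k^{g-1})$. Enlarging $c$ covers $k<k_0$ and proves (11).

Now take $\nu=\tau$ and apply (10), in which only $k\le T$ contribute. If $s\,\mathsf{Ch}>1$, then (7) lets us take $g<0$, and the sum is $O(1)$. Otherwise $\gamma(s)\ge0$, and the sum is $O(T^g)$ for every $g>\gamma(s)$. For $g<1$, summing (11) over $k,2k,4k,\dots$ gives the tail bound. In each case we finish by dividing by the probability of the conditioning event. ∎

**Proof of Theorem 4.** Write $h=h_d$ and $\mu_0=\mathbb E_{F_0}h$. By Lemma 3, outside an event of probability at most $e^{-2\eta^2k}$,
$$\bar h([T-k',T-1])\le\mu_0+\eta\quad\text{for all }k\le k'\le T-1. \tag{12}$$

Suppose that (12) and the event in the theorem both hold. Put $t=L(\nu)$ and $k'=T-t\in[k,2k)$. Since $t<\tau$ and $\hat r$ is nonincreasing,
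$$M_t(\nu)\le\frac1{\alpha\hat r_t}\le\frac1{\alpha\hat r_T}.$$
The sum (5) contains the term with dictionary index $d$, $i=T$ and $j=T+u-1$. Its weight is at least $w_dw_{2k}w_u$. Since $h\le1$ and $u\le\eta k$,
$$\bar h([t,T+u-1])\le\frac{k'(\mu_0+\eta)+u}{k'+u}\le\mu_0+2\eta .$$
Keeping only this term gives
$$\prod_{l=T}^{T+u-1}h(X_l)\le\frac{(\mu_0+2\eta)^u}{\alpha\hat r_Tw_dw_{2k}w_u}. \tag{13}$$

The event (13) involves neither $t$ nor $\nu$. Conditionally on $\hat r_T$, apply Markov's inequality to $\prod_lh(X_l)^{-\theta}$, whose mean is $(\mathbb E_{F_1}h^{-\theta})^u$. This bounds the probability of (13) by $\mathbb E[\hat r_T^{-\theta}](\alpha w_dw_{2k}w_u)^{-\theta}e^{-uG}$. ∎

**Proof of Theorem 5.** Fix $c\in(0,\mathsf{Ch})$ and choose $a\in(0,1)$ with $\psi(1-a)>c$. Put $\theta=(1-a)/a$. Lemma 2, with the two laws interchanged, gives $d$ and $\eta$ such that $G'/(1+\theta)=aG'>c$.

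Apply (10) to $Y=U-T$ on the conditioning event. Since $U\le\tau$, only $k\le e^{T/s'}$ contribute. The values $k<1/\eta$ contribute $O(1)$. For the other values we use Theorem 6, whose first term contributes $O(1)$ in total. Its second term is handled in two ranges.

- If $1/\eta\le k<T/\eta$, take $u=\lfloor\eta k\rfloor\le T-1$. The term is $O(k^3e^{-c\eta k})$, so this range contributes $O(1)$.
- If $k\ge T/\eta$, take $u=T-1$. The term is $O(T^3e^{-cT})$. The factors $2k$ sum to at most $4e^{T/s'}$.

The conditional expectation is therefore $O\big(1+T^3e^{T(1/s'-c)}\big)$. If $s'\,\mathsf{Ch}>1$, choose $c>1/s'$. Otherwise let $c\uparrow\mathsf{Ch}$. ∎

**Proof of Theorem 6.** Write $h=h_d$, $\mu_1=\mathbb E_{F_1}h$ and $v=\beta w_dw_{\min(2k,T)}w_u/2\le1$. By Lemma 3, outside an event of probability at most $e^{-2\eta^2k}$, we have $\bar h([T,T+k'-1])\le\mu_1+\eta$ for all $k'\ge k$.

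Suppose that this and the event in the theorem both hold. Put $t=U=T+k'$. Since $t\le\tau<\infty$, we have $M'_t\le1/(\beta\hat r_\tau)$. The sum (6) contains the term with index $d$, $i=T-u\ge1$ and $j=T-1$. Its weight is
$$\tfrac12w_d(w_{k'}+w_{T-1})w_u\ge v/\beta .$$
As in the proof of Theorem 4, $\bar h([T-u,t-1])\le\mu_1+2\eta$. Hence, for any $x>0$, either $\hat r_\tau\le x$ or
$$\prod_{l=T-u}^{T-1}h(X_l)\le\frac{(\mu_1+2\eta)^u}{vx}.$$
By Lemma 4 and Markov's inequality, these two alternatives have total probability at most
$$\kappa x+(vx)^{-\theta}e^{-uG'}.$$
Choosing $x=e^{-uG'/(1+\theta)}/v$ makes this at most $(1+\kappa)e^{-uG'/(1+\theta)}/v$. ∎

**Proof of Theorem 7.** We have $|\mathcal I|\le1+(T-L)_++(U-T)_+$. The event $\mathcal E_T$ is contained in the conditioning events of Theorems 3 and 5, and its probability is bounded away from zero. Both theorems therefore apply, and conditioning on $\mathcal E_T$ instead changes their bounds by at most a constant factor. If $s\,\mathsf{KL}>1$, then (7) allows some $g<1$ in the tail bound of Theorem 3. This gives the last claim. ∎

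**Proof of Proposition 1.** The probabilities of $\{(y,z):S(z)>S(y)\}$ under $F_0\otimes F_1$ and $F_1\otimes F_0$ differ by $2\delta$. The Hellinger affinity of these two product measures is $e^{-2\psi(1/2)}$. Squared total variation is at most one minus the squared affinity, so
$$4\delta^2\le1-e^{-4\psi(1/2)}\le4\psi(1/2)\le4\,\mathsf{Ch}.$$
The same argument applies to the laws of the scores. ∎

### A.3 Proofs for Section 4

Let $\ell=\log(f_1/f_0)$ and $Z_n=\sum_{l\le n}\ell(X_l)$. By mutual absolute continuity, $\ell$ is almost surely finite and $e^{-\psi(a)}=\mathbb E_{F_0}e^{a\ell}$. Thus $\psi$ extends continuously to $[0,1]$ with $\psi(0)=\psi(1)=0$, and it is smooth and strictly concave on $(0,1)$. Let $a_*\in(0,1)$ be its maximizer. For $a\in(0,1)$, define
$$dQ_a=e^{a\ell+\psi(a)}dF_0,\qquad\mu(a)=\mathbb E_{Q_a}\ell=-\psi'(a),\qquad H(a)=a\mu(a)+\psi(a).$$
Both $\mu$ and $H$ are strictly increasing, with $\mu(a_*)=0$ and $H(a_*)=\mathsf{Ch}$.

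For $Y\ge0$ determined by the stopped data and independent randomness, summing over the values of $\tau$ gives
$$\mathbb E_T[Y;\ T\le\tau<\infty]=\mathbb E_\infty[Y\Lambda_{T,\tau};\ T\le\tau<\infty]. \tag{14}$$

**Proof of Theorem 8.**

*Step 1: a family of detectors.* Take $\lambda\ge2$ and integers $m'\ge m\ge1+s\log(2N)$. Put
$$p=\mathbb P_\infty\Big(\max_{m\le n\le m'}Z_n\ge\log\lambda\Big),\qquad c_0=\frac{1-\alpha}4,\qquad b=\log\frac1{2c_0},\qquad B=\lceil b/p\rceil .$$
Ville's inequality gives $p\le1/\lambda\le1/2$. Steps 3 and 4 choose the parameters so that $p>0$ and $Bm'\le N$.

For $j\le B$, let $T_j=N+1+(j-1)m'$. Say that block $j$ *fires* at a time $n\in[T_j+m-1,T_j+m'-1]$ if $\Lambda_{T_j,n}\ge\lambda$. Let $\tau$ be the first firing time, or $2N$ if no block fires. Under $\mathbb P_\infty$, the blocks fire independently with probability $p$.

This $\tau$ is nonincreasing in each $\ell(X_l)$. Moreover, $\ell(X)$ is stochastically larger under $F_1$ than under $F_0$. Indeed, $dF_1=e^\ell dF_0$ gives $F_1(\ell>x)\ge F_0(\ell>x)$ for $x\ge0$, and $F_1(\ell\le x)\le F_0(\ell\le x)$ for $x<0$. Hence Assumption 4 holds.

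If $\tau\ge T_j$, then $\tau\ge T_j+m-1\ge T_j+s\log T_j$. Therefore
$$\mathbb P_{T_j}(\tau\ge T_j+s\log T_j)=(1-p)^{j-1}\ge(1-p)^{b/p}\ge4^{-b}. \tag{15}$$

*Step 2: false alarms force large sets.* Let $V=|\mathcal D\cap[2,N]|/(N-1)\in[0,1]$. Since $N<\tau\le2N$, Lemma 5 gives $\mathbb E_\infty V\ge1-\alpha=4c_0$. Hence $\mathbb P_\infty(V\ge c_0)\ge3c_0$. The probability that no block fires is $(1-p)^B\le2c_0$. So for some $j\le B$,
$$\mathbb P_\infty(V\ge c_0,\ \text{block }j\text{ is the first to fire})\ge c_0/B .$$
On this event $\Lambda_{T_j,\tau}\ge\lambda$. By (14),
$$\mathbb P_{T_j}\big(|\mathcal D|\ge c_0(N-1),\ \tau\ge T_j+s\log T_j\big)\ge c_0\lambda/B. \tag{16}$$
Recall that $N<T_j\le2N$. By (15) and (16), it remains to choose parameters with $Bm'\le N$ and $\lambda/B\ge c_1N^{g-1}$ for a constant $c_1>0$.

*Step 3: the case $0<g<\gamma(s)$.* Let $\bar a=\sup\{a\in(0,1):sH(a)<1\}$. Since $s\,\mathsf{Ch}<1$, we have $\bar a>a_*$. If $\bar a<1$, then $sH(\bar a)=1$ and
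$$\frac{\mu(\bar a)}{H(\bar a)}=\frac{1-s\psi(\bar a)}{\bar a}\ge\gamma(s).$$
If $\bar a=1$, then as $a\uparrow1$,
$$\frac{\mu(a)}{H(a)}=\frac{1-\psi(a)/H(a)}{a}\to1\ge\gamma(s).$$
In either case there is $a\in(a_*,\bar a)$ for which $\mu=\mu(a)>0$ and $H=H(a)$ satisfy $sH<1$ and $\mu/H>g$.

Choose $s_1$ with $\max(s,g/\mu)<s_1<1/H$. Then choose $\varepsilon>0$ with
$$s_1(\mu-\varepsilon)>g,\qquad s_1(H+\varepsilon)<1 .$$
Set $\lambda=N^g$ and $m=m'=\lceil s_1\log N\rceil$. For large $N$, the weak law of large numbers under $Q_a$ gives
$$p\ge\mathbb E_{Q_a^m}\big[e^{-aZ_m-m\psi(a)};\ |Z_m-m\mu|\le m\varepsilon\big]\ge\tfrac12e^{-m(H+\varepsilon)} .$$
Thus $Bm'=O(N^{s_1(H+\varepsilon)}\log N)=o(N)$, and $\lambda/B\ge N^{g-1}$ for large $N$.

*Step 4: the case $s\,\mathsf{KL}<1$ and $g=1$.* Now $\mathbb E_{F_1}\ell=\mathsf{KL}\in(0,\infty)$. Set
$$\lambda=N/\log^2N,\qquad m=1+\lceil s\log(2N)\rceil,\qquad m'=\lceil2\log N/\mathsf{KL}\rceil,$$
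and let $\xi=\inf\{n:Z_n\ge\log\lambda\}$. For i.i.d. $F_1$ data, the strong law gives $\xi/\log N\to1/\mathsf{KL}$. So $\xi\in[m,m']$ with probability tending to one.

For a random walk whose i.i.d. increments have finite positive mean, the overshoot is tight as the level tends to infinity (Gut, 2009, Chapter 3). Hence there is a fixed $x_0$ such that, for large $N$, the event $\{\xi\in[m,m'],\ Z_\xi\le\log\lambda+x_0\}$ has probability at least $1/2$ under $F_1$. Changing measure,
$$p\ge\mathbb E_{F_1,\infty}\big[e^{-Z_\xi};\ m\le\xi\le m'\big]\ge\frac{e^{-x_0}}{2\lambda}.$$
Therefore $B=O(\lambda)$ and $Bm'=O(N/\log N)$, as required. ∎

**Proof of Proposition 2.** We sum (14) over $T$, a device familiar from the analysis of the Shiryaev–Roberts rule (Pollak and Tartakovsky, 2009).

Since $F_0(\ell>\varepsilon)>0$ for some $\varepsilon>0$, a fixed-length run of such observations triggers either rule. Thus $\mathbb E_\infty\tau<\infty$. Both rules satisfy $\sum_{T\le\tau}\Lambda_{T,\tau}\ge\lambda$, so (14) yields
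$$\sum_{T\ge1}\mathbb E_T[Y;\ T\le\tau<\infty]\ge\lambda\,\mathbb E_\infty Y .$$
Taking $Y=1$ shows that $\mathbb E_\infty\tau=\sum_Tr_T\ge\lambda$. By Lemma 5,
$$\mathbb E_\infty|\mathcal D|\ge(1-\alpha)\sum_{t\ge2}r_t=(1-\alpha)(\mathbb E_\infty\tau-1).$$
Taking $Y=|\mathcal D|$ and dividing by $\mathbb E_\infty\tau$ bounds the weighted average from below by $(1-\alpha)\lambda(1-1/\mathbb E_\infty\tau)\ge(1-\alpha)(\lambda-1)$. ∎

**Proof of Theorem 9.** We build a detector that runs for a long time only when the pre-change sample is about equally likely under the two laws. Let $n=T-1$ and $Q=Q_{a_*}$. Define subsets of $\mathcal X^n$ by
$$A=\{Z_j\ge jZ_n/n\text{ for all }j\le n\},$$
$$A_+=A\cap\{0\le Z_n\le\sqrt n\},\qquad A_-=A\cap\{-\sqrt n\le Z_n<0\}.$$

*Step 1: the probabilities of $A_\pm$.* Every sequence has a cyclic shift in $A$: start just after an index minimizing $Z_j-jZ_n/n$ (Spitzer, 1956). Shifts preserve $Z_n$ and $Q^n$. Under $Q$, the variable $\ell$ has mean zero and finite positive variance. The central limit theorem therefore gives $Q^n(A_\pm)\ge c/n$ for some $c>0$ and all large $n$. Since $dF_1^n/dQ^n=e^{(1-a_*)Z_n-n\mathsf{Ch}}$,
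$$F_1^n(A_\pm)\ge(c/n)\,e^{-n\mathsf{Ch}-\sqrt n}.$$
Also $F_1^n(A_+)\ge F_0^n(A_+)$ and $F_1^n(A_-)\le F_0^n(A_-)$. Hence some convex combination $\phi$ of the indicators of $A_+$ and $A_-$ satisfies
$$\rho:=\int\phi\,dF_0^n=\int\phi\,dF_1^n\ge(c/n)\,e^{-n\mathsf{Ch}-\sqrt n}. \tag{17}$$

*Step 2: the detector.* Put $n_1=T+\lceil s\log T\rceil$ and $n_2=T+\lfloor e^{T/s'}\rfloor$, so that $n_1<n_2$ for large $T$. Let $\tau=n_2$ with probability $\phi(X_1,\dots,X_n)$, and $\tau=n_1$ otherwise. Then $\mathcal E_T$ always holds. By (17), $\tau$ has the same law under $\mathbb P_{F_0,\infty}$ and $\mathbb P_{F_1,\infty}$.

To check Assumption 4, take any changepoint $T'\ge1$ and put $j=\min(T'-1,n)$. Because $\phi$ vanishes outside $A$, Hölder's inequality gives
$$\mathbb P_{T'}(\tau=n_2)=\int\phi\,e^{-Z_j}dF_1^n\le\int\phi\,e^{-jZ_n/n}dF_1^n\le\Big(\int\phi\,dF_0^n\Big)^{j/n}\Big(\int\phi\,dF_1^n\Big)^{1-j/n}=\rho .$$
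As $\tau$ takes only two values, this proves Assumption 4.

*Step 3: the size.* For $n_1<t\le n_2$ we have $r_t=\rho$. Lemma 5, applied to $F_1$, gives
$$\mathbb P_{F_1,\infty}(t\in\mathcal D,\ \tau=n_2)\ge(1-\alpha)\rho .$$
On $\{\tau=n_2\}$, the density $d\mathbb P_T/d\mathbb P_{F_1,\infty}=e^{-Z_n}$ is at least $e^{-\sqrt n}$. Summing over $t$,
$$\mathbb E_T|\mathcal D|\ge(n_2-n_1)(1-\alpha)\rho\,e^{-\sqrt n}.$$
The claim follows from (17). ∎

### A.4 Proof for Section 5

**Proof of Theorem 10.** If $\tau\ge T$ and $T-L(\sigma)\ge k$, then the definition of $\sigma$ gives $\sigma\ge T+\sqrt k$. Since $\psi(1/2)>0$, Lemma 2 provides $d$ and $\eta$ with $G>0$ for $\theta=1$. Apply Theorem 4 with $\nu=\sigma$ and $u=\lceil\sqrt k\rceil$. For all sufficiently large $k$, uniformly in large $T$,
$$\mathbb P_T(k\le T-L(\sigma)<2k,\ \tau\ge T)\le e^{-2\eta^2k}+O\big(k^2e^{-G\sqrt k}\big).$$
The first claim follows from (10) after dividing by $r_T$.

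For the second claim, work on $\{T\le\tau<\infty\}$. For $s>0$, put
$$\nu_s=\max(\tau,\ T+\lceil s\log T\rceil),\qquad Y_s=(T-L(\nu_s))_+ .$$
For $n\ge\nu_s$, monotonicity gives $\tau-L(n)\le\Delta+Y_s$. So the stopping condition holds at $n=\max(\nu_s,\tau+\lceil\sqrt{\Delta+Y_s}\rceil)$, and
$$\sigma-T\le\max\{\Delta+\sqrt\Delta,\ s\log T\}+\sqrt{Y_s}+1. \tag{18}$$

Fix $s>1/\mathsf{KL}$ and $s_2>1/\mathsf{Ch}$. By (7), (10) and (11),
$$\mathbb P_T(Y_s>\log T,\ \tau\ge T)\to0,\qquad\mathbb E_T[Y_{s_2};\ \tau\ge T]=O(1).$$
Use (18) with $s$ when $Y_s\le\log T$, and with $s_2$ otherwise. The positive part in the theorem is then at most
$$(s-1/\mathsf{KL})\log T+\sqrt{\log T}+1+\mathbf 1\{Y_s>\log T\}\,s_2\log T+\sqrt{Y_{s_2}} .$$
Its expectation on $\{T\le\tau<\infty\}$ is at most $(s-1/\mathsf{KL}+o(1))\log T$. Now let $s\downarrow1/\mathsf{KL}$. ∎

### A.5 Auxiliary lemmas

**Lemma 1.** If $(X_l)_{l\in J}$ is exchangeable and $I\subseteq J$, then $\mathbb E\,e_h(I,J)\le1$.

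*Proof.* The denominator in (4) is symmetric in the observations. So $\mathbb E\,e_h(I',J)$ is the same for all $I'\subseteq J$ of size $|I|$. Maclaurin's inequality (Hardy et al., 1952, Theorem 52) says that the average of $\prod_{l\in I'}h(X_l)$ over these subsets is at most $\bar h(J)^{|I|}$. Hence the average of $e_h(I',J)$ is at most one pointwise. ∎

**Lemma 2.** For $a\in(0,1)$ and $\theta=(1-a)/a$, the supremum of (8) over $d\ge1$ and $\eta>0$ is at least $\psi(a)/a$.

*Proof.* Let $\Gamma(h)=-\log\mathbb E_{F_1}h^{-\theta}-\theta\log\mathbb E_{F_0}h$. For $\varepsilon>0$, put
$$h=\Big(\frac{f_1+\varepsilon}{f_0+\varepsilon}\Big)^a,\qquad z_\varepsilon=\int(f_1+\varepsilon)^a(f_0+\varepsilon)^{1-a}\,d(F_0+F_1).$$
Since $a\theta=1-a$, both $\mathbb E_{F_0}h$ and $\mathbb E_{F_1}h^{-\theta}$ are at most $z_\varepsilon$. Thus $\Gamma(h)\ge-(\log z_\varepsilon)/a$. By dominated convergence, this lower bound tends to $\psi(a)/a$ as $\varepsilon\downarrow0$, also when $\psi(a)=\infty$.

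Because $f_0,f_1\le1$, the function $h$ is bounded above and away from zero. Rescaling $h$ leaves $\Gamma$ unchanged, so we may assume that it takes values in $[b,1]$ for a rational $b>0$. Rational $\mathcal A_0$-simple functions are dense in $L^1(F_0+F_1)$. Truncating them to $[b,1]$ gives dictionary elements converging to $h$. Since $x\mapsto x^{-\theta}$ is Lipschitz on $[b,1]$, their values of $\Gamma$ converge to $\Gamma(h)$. Finally, (8) tends to $\Gamma(h_d)$ as $\eta\downarrow0$. ∎

**Lemma 3.** Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$. The probability that $n^{-1}\sum_{i\le n}Y_i>\mu+\eta$ for some $n\ge k$ is at most $e^{-2\eta^2k}$.

*Proof.* By Hoeffding's lemma, $\exp\{4\eta\sum_{i\le n}(Y_i-\mu)-2\eta^2n\}$ is a nonnegative supermartingale starting at one. On the event in question it exceeds $e^{2\eta^2k}$. Apply Ville's inequality. ∎

**Lemma 4.** Under each of (R1)–(R3), $\hat r_t$ is nonincreasing in $t$ and independent of the data, and the following hold.

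1. $\mathbb E\hat r_t\le r_t$.
2. For each $\theta>0$, $\mathbb E\hat r_T^{-\theta}$ is bounded when $r_T$ is bounded away from zero.
3. Under Assumption 4, or under (R2), $\mathbb P_T(\tau<\infty,\ \hat r_\tau\le x)\le\kappa x$ for all $x>0$.

*Proof.* Monotonicity and independence hold by construction, and all claims are immediate for (R2).

For (R1), only part 3 needs an argument, which is Lemma 3 of Saha and Ramdas (2026). If $t_x$ is the first $t$ with $r_t\le x$, the probability is at most $\mathbb P_T(\tau\ge t_x)\le r_{t_x}\le x$. If there is no such $t$, the event is empty.

For (R3) with $r=r_t>0$, we have $\mathbb P(N_t=n)=(n-1)r^2(1-r)^{n-2}$ for $n\ge2$. Hence $\mathbb E\hat r_t=r$. If $r=0$, then $\hat r_t=0$. Part 2 holds because $N_T$ is a sum of two geometric variables with success probability $r_T$.

For part 3, put $b=\lceil1/x\rceil$. If $\hat r_\tau\le x$, then at most one of $\tau^{(1)},\dots,\tau^{(b)}$ is at least $\tau$. This event is increasing in $\tau$. By Assumption 4, its probability can only grow when $\tau$ is replaced by a further independent no-change copy. Among any $b+1$ numbers, at most two have the property that at most one of the others is at least as large. By exchangeability, the probability is at most $2/(b+1)\le2x$. ∎

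**Lemma 5.** Let $\mathcal D$ be valid. Let $F\in\{F_0,F_1\}$ be such that $\tau$ has the same law under $\mathbb P_{F,\infty}$ as under $\mathbb P_{F_0,\infty}$. Then, for all $t\ge2$,
$$\mathbb P_{F,\infty}(t\notin\mathcal D,\ t\le\tau<\infty)\le\alpha r_t .$$

*Proof.* Let $F'$ be the other of the two laws. Apply (9) with $G_0=F$ and $G_1=(1-\varepsilon)F+\varepsilon F'\ne F$. The event $\{t\notin\mathcal D,\ t\le\tau\le n\}$ involves only the first $n$ observations and independent randomness. Its probabilities under $\mathbb P_{F,t,G_1}$ and $\mathbb P_{F,\infty}$ therefore differ by at most $n\varepsilon$. Let $\varepsilon\downarrow0$ and then $n\to\infty$. ∎
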